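\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\pr}{\mathsf{price}}
\newcommand{\vol}{\mathsf{Vol}}
\newcommand{\Fuse}{\mathsf{Fuse}}
\newcommand{\Repair}{\mathsf{Repair}}
\newcommand{\Move}{\mathsf{Move}}
\newcommand{\Restore}{\mathsf{Restore}}
\newcommand{\Ins}{\mathsf{Insert}}
\newcommand{\Adv}{\mathsf{Advance}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Rematching in the Exchange Problem}
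\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that an exchange keeps a provisional matching of bids and asks while
orders are submitted and cancelled. How many transactions must it rewrite? We
answer this question up to constant factors for orders of unit quantity.

With a uniform price, one new transaction per submission or cancellation is
enough. With dynamic pricing, we give $n$ submissions on which maintaining the
maximum volume takes $\Omega(n\log n)$ transactions, even for an exchange that
knows the future, ignores fairness and has unlimited computing power. We also
give a deterministic online algorithm that maintains a fair matching of maximum
volume with $O(\log n)$ new transactions per submission or cancellation, in the
worst case. If a fraction $\eps\le 1/2$ of the volume may be lost, the optimal
number per submission or cancellation is $\Theta(\log\min\{n,1/\eps\})$. In
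general graphs the optimal dependence on $\eps$ is known to be $\Theta(1/\eps)$.
\end{abstract}

\paragraph{Key words:} Call Auctions, Dynamic Matching, Recourse, Hammersley Points.

\section{Introduction}

A call auction gathers buy orders (\emph{bids}) and sell orders (\emph{asks})
for some time and then pairs them up. Each order names a limit price, and a bid
can form a \emph{transaction} with any ask whose price is no higher than its
own. The exchange wants to trade as much as possible, either with a separate
price for each transaction or with one price for all of them. Garg and
Sarswat~\cite{GS24} showed that these objectives differ in difficulty: for $n$
orders, the first takes $\Theta(n\log n)$ comparisons and the second takes
$\Theta(n)$.

We look at the period before the auction closes. The exchange receives
\emph{instructions}, each of which submits or cancels an order for one unit.
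After every instruction it must hold the matching that it would execute if the
auction closed then, for instance so that traders can be told their provisional
counterparties. The two objectives give two tasks.

\begin{description}
\item[Task 1:] Keep a matching of maximum volume at all times.
\item[Task 2:] Keep a matching of maximum volume among those with a uniform
price at all times.
\end{description}

The cost is the number of times a new pair is formed. Changing the price of an
existing pair is free. Some rematching is unavoidable in Task~1. An ask at
price $0$ and a bid at price $1$ must be paired, and they must be separated
once an ask at price $1$ and a bid at price $0$ have arrived.

\begin{description}
\item[Algorithms:] One can rerun the static algorithm after each instruction.
For Task~1, that algorithm sorts both sides by decreasing price and pairs them
greedily. Suppose that all asks are cheaper than all bids, and that each round
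brings a new lowest ask and a new highest bid. After $t$ rounds the ask of
round $i$ is paired with the bid of round $t+1-i$. Every pair changes in every
round, so $n$ orders cost $\Theta(n^2)$. Task~2 is much easier. The orders that
trade at a uniform price can be paired arbitrarily, and one new pair per
instruction suffices.
\end{description}

This leads to the question that we study.
\begin{description}
\item\textbf{How much rematching does dynamic pricing force on an exchange?}
\end{description}

The answer is a logarithmic amount per instruction.

\begin{theorem}\label{thm:babylower}
There is a sequence of $n$ submissions of unit orders on which Task~1 requires
$\Omega(n\log n)$ new pairs in total, even if the sequence is known in advance.
\end{theorem}

\begin{theorem}\label{thm:babyupper}
For unit orders, a deterministic online algorithm performs Task~1 with
$O(\log n)$ new pairs on each of $n$ instructions.
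\end{theorem}

So the two kinds of auction are again separated by exactly a logarithmic
factor, this time by a cost that involves no model of computation. Our full
results also cover fairness and approximation, for which we need some
definitions.

\subsection{Preliminaries}

We use the terminology of~\cite{GS24}, specialized to unit quantities. Larger
quantities are discussed in Remark~\ref{rem:qty}. An order $w$ has a limit price
$\pr(w)\in\mathbb N$ and a timestamp, and timestamps are distinct. The
\emph{book} consists of the bids $B$ and the asks $A$ that have been submitted
and not cancelled. It is initially empty. Logarithms are to base two,
$[n]=\{1,\dots,n\}$, and $1/0=\infty$.

\begin{definition}[matching, volume, uniform, fair]
An ask $a$ and a bid $b$ are \textbf{tradable} if $\pr(a)\le\pr(b)$. A
\textbf{matching} $M$ is a set of disjoint tradable pairs from the book, called
\textbf{transactions}. Its \textbf{volume} is $\vol(M)=|M|$. We write $V$ for
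the maximum volume of a matching in the current book. A matching is
\textbf{uniform} if some number $p$ satisfies $\pr(a)\le p\le\pr(b)$ for all its
transactions $(a,b)$.

Lower asks and higher bids are more \textbf{competitive}, with ties resolved in
favour of the earlier timestamp. A matching is \textbf{fair} if no unmatched
order is more competitive than a matched order on the same side.
\end{definition}

\begin{definition}[recourse]
Let $M_i$ be the matching held after the $i$th instruction, with
$M_0=\emptyset$. The \textbf{recourse} of that instruction is
$|M_i\setminus M_{i-1}|$. The \textbf{total recourse} is the sum of these
numbers.
\end{definition}

Our algorithm works in the comparison model, in which prices are accessed only
by comparing them. Our lower bound is a statement about all sequences of
matchings, however they are produced.

\subsection{Results, techniques, and discussion}

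The closest earlier results are the following.
\begin{itemize}
\item A fair matching of maximum volume for a fixed book can be found in
$O(n\log n)$ time~\cite{NP13,NSS21}, which is optimal in the comparison
model~\cite{GS24}. For a uniform price, Wurman, Walsh and Wellman~\cite{WWW98}
maintain the set of trading orders in $O(\log n)$ time per instruction.

\item The graph of tradable pairs is a chain graph, which is a special kind of
convex bipartite graph. For convex bipartite graphs, Brodal, Georgiadis, Hansen
and Katriel~\cite{BGHK07} maintain the \emph{set of matched vertices} in
$O(\log^2 n)$ amortized time per update. They observe that in that class the
matching itself cannot be maintained in sublinear amortized time.

\item In general graphs, maintaining a $(1-\eps)$ fraction of the maximum
matching takes $\Theta(1/\eps)$ recourse per update. Solomon and
Solomon~\cite{SS18} prove a worst-case upper bound and an amortized lower bound.

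\item When one side of a bipartite graph is fixed and the other arrives online,
total recourse $O(n\log^2n)$ suffices~\cite{BHR19}, and there is a classical
lower bound of $\Omega(n\log n)$~\cite{GKKV95}. Lower bounds in that model rely
on hiding the future, since an algorithm that knows the arrivals never needs to
rematch.
\end{itemize}
For Task~1 we know of no earlier sublinear upper bound, and no earlier
superconstant lower bound, on the recourse per instruction.

We start with the simple observation about uniform prices.

\begin{proposition}\label{prop:uniform}
For unit orders, a fair uniform matching whose volume is maximum among uniform
matchings can be maintained online with recourse at most one per instruction.
\end{proposition}

Our first main result is the lower bound. Its case $\eps=0$ gives
Theorem~\ref{thm:babylower}.

\begin{theorem}[Result 1]\label{thm:lower}
Let $n\ge2$ and $0\le\eps\le1/2$. There is a sequence of $n$ submissions of unit
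orders, with prices in $\{0,\dots,n\}$, such that every sequence of matchings
with volume at least $(1-\eps)V$ after each submission has total recourse
\[
\Omega\bigl(n\log\min\{n,1/\eps\}\bigr).
\]
If $\eps=0$ and $n$ is a power of two, the total recourse is at least
$\frac n{16}\log\frac n2$.
\end{theorem}

In particular, an exchange that keeps the maximum volume and writes down each
new transaction needs $\Omega(n\log n)$ time on this input. This holds even
though the prices are small enough for counting sort to produce the final
matching in linear time.

The proof is geometric. A transaction occupies a range of prices for a period of
time, so it is a rectangle in the price--time plane. When all orders are
matched, the book alone determines how many rectangles cover each point. We let
the asks arrive in bit-reversal order and the bids in the mirror image of that
order. A typical point is then covered $\Theta(\log n)$ times. Yet every large
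rectangle contains a point that is not covered at all. So the rectangles are all
small, and there must be many of them.

The second main result shows that this bound is tight for every $\eps$. Its case
$\eps=0$ gives Theorem~\ref{thm:babyupper}.

\begin{theorem}[Result 2]\label{thm:upper}
Let $0\le\eps\le1/2$. There is a deterministic online algorithm in the
comparison model that maintains a fair matching of volume
$V-\lfloor\eps V\rfloor$ under submissions and cancellations of unit orders.
Every instruction has recourse $O(\lambda)$ and takes time
$O(\lambda\log(n+2))$, where
\[
\lambda=\log\min\{V+2,\,1/\eps\},
\]
and $V$ and $n$ are the maximum volume and the number of orders of the current
book.
\end{theorem}

The constants in both theorems are absolute. Thus cancellations, fairness,
ignorance of the future and a worst-case guarantee together raise the optimal
bound by only a constant factor.

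The algorithm views transactions as segments on the price line. The difficult
instructions are those that call for one transaction spanning a prescribed
segment, and such a transaction can be made from any chain of overlapping ones.
We keep these chains short by controlling a quantity that we call the
\emph{defect} of a segment. The key fact is that uncrossing two transactions
never increases the defect of \emph{any} segment. We can therefore prepare the
segments that will be needed later without harming those in use now.

\begin{remark}\label{rem:qty}
An order of quantity $q$ can be treated as $q$ unit orders with consecutive
priorities. Fairness for these units is fairness in the sense of~\cite{GS24}.
By Theorem~\ref{thm:upper}, submitting or cancelling such an order rematches
$O(q\lambda)$ units, with $\lambda$ evaluated at the larger of the old and new
values of $V$. A factor of $q$ is necessary in this measure, because the order
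may raise $V$ by $q$.
\end{remark}

\subsection{Other related work}

Recourse has also been studied for minimum-cost matching on the line, where the
goal is to approximate the total distance. See~\cite{GKS19,MN20} and the recent
preprints~\cite{Line1,Line2}. We share with Gupta, Krishnaswamy and
Sandeep~\cite{GKS19} the view of pairs as arcs, the count of arcs over a point,
and the idea of cancelling a backward arc against a chain of forward arcs.

Bit reversal is a familiar source of hard inputs for data
structures~\cite{Wil89,PD06}. The properties of it that we use belong to the
discrepancy theory of the Hammersley point set. Gabai~\cite{Gab67} showed that
its local discrepancy is nonnegative, and the proof by positive correlation
that we give follows Gnewuch, Kritzer, Owen and Pan~\cite{GKOP24}. Its
logarithmic mean is also classical; see~\cite{HZ69}. Our data structure borrows
from weight-balanced B-trees~\cite{AV03}, gradual rebalancing~\cite{WL85} and
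global rebuilding~\cite{Ove83}.

\medskip\noindent\textbf{Organization of the paper.}
Section~\ref{sec:line} describes fair matchings on the price line and proves
Proposition~\ref{prop:uniform}. Sections~\ref{sec:lower} and~\ref{sec:upper}
prove Theorems~\ref{thm:lower} and~\ref{thm:upper}, respectively, and can be
read in either order. Section~\ref{sec:conclusions} lists some open questions.

\section{Fair matchings on the price line}\label{sec:line}

Arrange all orders of the input from left to right by increasing price. Among
orders of equal price, put the asks first, by increasing timestamp, and then the
bids, by decreasing timestamp. Write $<$ for this arrangement. An ask $a$ and a
bid $b$ are tradable exactly when $a<b$. Asks become more competitive towards
the left, and bids towards the right.

For the analysis, we regard the orders as distinct points of the real line in
this arrangement. A \emph{cut} is a real number that is not an order. For a cut
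$g$, let $\alpha(g)$ be the number of asks of the book to its left, and
$\beta(g)$ the number of bids of the book to its right.

For $W\le\min\{|A|,|B|\}$, let $S_W$ consist of the $W$ most competitive asks
and the $W$ most competitive bids. The fair matchings of volume $W$ are exactly
the perfect matchings of $S_W$. The \emph{height} of a set $S$ of orders at a
cut $g$ is
\[
h_S(g)=\#\{\text{asks of $S$ left of }g\}-\#\{\text{bids of $S$ left of }g\}.
\]
In every perfect matching of $S$, exactly $h_S(g)$ transactions $(a,b)$ satisfy
$a<g<b$.

Part (a) of the next lemma is known~\cite{NP13,NSS21}. We include the proof
because it also gives part (b).

\begin{lemma}\label{lem:height}
Let $0\le W\le V$ and $S=S_W$.
\begin{itemize}
\item[(a)] We have $h_S\ge0$, and $S$ has a perfect matching.
\item[(b)] If a cut $g$ has a bid of $S$ to its left and an ask of $S$ to its
right, then $h_S(g)\ge V-W$.
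\end{itemize}
\end{lemma}

\begin{proof}
Every transaction has its ask to the left of $g$ or its bid to the right of $g$.
This gives the demand-supply inequality $V\le\alpha(g)+\beta(g)$. By the
definition of $S_W$,
\[
h_S(g)=\min\{\alpha(g),W\}+\min\{\beta(g),W\}-W.
\]
If $\alpha(g)\ge W$ or $\beta(g)\ge W$, this is nonnegative. The remaining case
is exactly the situation of (b), and there
$h_S(g)=\alpha(g)+\beta(g)-W\ge V-W\ge0$. Since $h_S\ge0$, the $i$th ask of $S$
from the left precedes the $i$th bid of $S$ from the left for every $i$. Pairing
them gives a perfect matching.
\end{proof}

\begin{lemma}\label{lem:step}
Let $S=S_W$ for the book before an instruction, and $S'=S_{W'}$ for the book
after it. Suppose that $W'-W\in\{0,1\}$ for a submission and $W'-W\in\{0,-1\}$
for a cancellation. If $S'\ne S$, then $S'$ arises from $S$ by adding an ask and
a bid, by removing an ask and a bid, or by replacing one order with another on
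the same side.

Moreover, let $x<y$ be the two orders involved. There is a sign
$\sigma\in\{+1,-1\}$ such that $h_{S'}-h_S$ equals $\sigma$ at the cuts in
$[x,y]$ and $0$ at all other cuts.
\end{lemma}

\begin{proof}
A cancellation is a submission in reverse, so consider a submission. If $W'=W$,
the only possible change is that the new order displaces one order on its own
side. If $W'=W+1$, then on each side the best $W+1$ orders of the new book
include the best $W$ orders of the old book.

Each of $x$ and $y$ changes the height by $\pm1$ at all cuts to its right. To
the right of $y$ these changes cancel, because $S$ and $S'$ each contain equally
many asks and bids.
\end{proof}

Removing an order destroys at most one transaction of a matching. Hence the
hypothesis of the lemma holds if $W$ is always taken to be $V$, or always the
maximum volume of a uniform matching. It also holds for
$W=V-\lfloor\eps V\rfloor$, which grows by $0$ or $1$ when $V$ grows by $1$.

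\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Let $W$ be the maximum volume of a uniform matching, attained at a price $p$.
The asks of $S_W$ have price at most $p$ and its bids have price at least $p$.
So every way of pairing them is a fair uniform matching. After an instruction,
keep each transaction whose two orders lie in the new set $S'$. By
Lemma~\ref{lem:step}, at most one ask and one bid of $S'$ are left over, and we
pair them.
\end{proof}

\section{Recourse lower bound}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}.

\medskip\noindent\textbf{The instance.}
Let $N=2^m$ with $m\ge1$, and let $K\ge1$ be an integer. For
$s=\sum_{i=0}^{m-1}s_i2^i$ with $s_i\in\{0,1\}$, let
$r(s)=\sum_{i=0}^{m-1}s_i2^{m-1-i}$ be its bit reversal. There are $N$ rounds,
numbered $s=0,\dots,N-1$. Round $s$ submits
\[
K\text{ asks at price }r(s)\qquad\text{and}\qquad K\text{ bids at price }N-1-r(s).
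\]

A \emph{cell} is a pair $(x,t)\in[N-1]\times[N]$. It is \emph{special} if $N$
divides $xt$. Column $x$ has $\gcd(x,N)$ special cells, so the number of special
cells is
\begin{equation}\label{eq:special}
\sum_{j=0}^{m-1}2^j\cdot\frac{N}{2^{j+1}}=\frac{mN}2 .
\end{equation}
For a cell $(x,t)$, put
\[
H(x,t)=\#\{s<t: r(s)<x\}-\#\{s<t: N-1-r(s)<x\}.
\]
After $t$ rounds, the asks with price below $x$ outnumber the bids with price
below $x$ by $KH(x,t)$.

\begin{lemma}\label{lem:H}
We have $H\ge0$ on all cells, $H=0$ on special cells, and
$\sum_{x,t}H(x,t)=mN^2/4$.
\end{lemma}

\begin{proof}
Let $F(x,t)=\#\{s<t:r(s)<x\}$. The inequality $N-1-r(s)<x$ is equivalent to
$r(s)\ge N-x$, so
\begin{equation}\label{eq:HF}
H(x,t)=F(x,t)+F(N-x,t)-t.
\end{equation}
Choose $s$ uniformly from $\{0,\dots,N-1\}$, so that its bits are independent.
The events $\{s<t\}$ and $\{r(s)<x\}$ have probabilities $t/N$ and $x/N$. Both
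are decreasing, meaning that they are preserved when a bit changes from $1$ to
$0$. Harris's inequality~\cite{Har60} states that two decreasing events $E,E'$
on independent bits satisfy $\Pr[E\cap E']\ge\Pr[E]\Pr[E']$. Hence
$F(x,t)\ge xt/N$, and \eqref{eq:HF} gives $H\ge0$.

If $(x,t)$ is special, there is a $j\in\{0,\dots,m\}$ with $2^j\mid t$ and
$2^{m-j}\mid x$. The event $\{s<t\}$ then depends only on the bits $s_i$ with
$i\ge j$, and $\{r(s)<x\}$ only on those with $i<j$. The events are independent,
so $F(x,t)=xt/N$. The cell $(N-x,t)$ is special as well, and \eqref{eq:HF} gives
$H(x,t)=0$.

For the sum, round $s$ is counted for $N-s$ values of $t$. For each of them its
ask price is below $N-1-r(s)$ values of $x$, and its bid price is below $r(s)$
values of $x$. Since $r(s)$ has mean $(N-1)/2$,
\[
\sum_{x,t}H(x,t)=\sum_{s=0}^{N-1}(N-s)\bigl(N-1-2r(s)\bigr)
=2N\operatorname{Cov}\bigl(s,r(s)\bigr)
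=2N\sum_{i=0}^{m-1}\frac{2^i\,2^{m-1-i}}4=\frac{mN^2}4.\qedhere
\]
\end{proof}

A \emph{box} is a set of cells $X\times Y$, where $X$ and $Y$ are sets of
consecutive integers.

\begin{lemma}\label{lem:box}
A box with $z$ special cells has at most $2N(z+1)$ cells.
\end{lemma}

\begin{proof}
We may assume that the box is nonempty. Choose $j$ with $2^j\le|X|<2^{j+1}$.
Then $j<m$, and $X$ contains a multiple of $2^j$. Therefore $Y$ contains at most
$z$ multiples of $2^{m-j}$, and so $|Y|<(z+1)2^{m-j}$. Multiply the bounds on
$|X|$ and $|Y|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider the instance above after $t$ rounds. There are $Kt$ orders on each
side. Since $H\ge0$, the $i$th cheapest ask is tradable with the $i$th cheapest
bid for every $i$. Thus $V=Kt$. The matching $M^t$ held at this moment leaves at
most $\Delta=\eps KN$ orders unmatched on each side.

Let $C(x,t)$ count the transactions $(a,b)\in M^t$ with $\pr(a)<x\le\pr(b)$.
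This equals the number of matched asks with price below $x$ minus the number of
matched bids with price below $x$. Consequently,
\begin{equation}\label{eq:C}
|C(x,t)-KH(x,t)|\le\Delta .
\end{equation}

For each transaction $(a,b)$, and each maximal set $Y$ of consecutive values of
$t$ with $(a,b)\in M^t$, form the box $\{\pr(a)+1,\dots,\pr(b)\}\times Y$. Let
$R$ be the number of boxes, counted with multiplicity. Each box accounts for a
separate creation of a transaction, so the total recourse is at least $R$. The
cell $(x,t)$ lies in exactly $C(x,t)$ boxes. Summing Lemma~\ref{lem:box} over
the boxes gives
\[
\sum_{x,t}C(x,t)\le2N\Bigl(R+\sum_{(x,t)\text{ special}}C(x,t)\Bigr).
\]
By Lemma~\ref{lem:H} and \eqref{eq:C}, the left side is at least
$KmN^2/4-\Delta N^2$, and $C\le\Delta$ on special cells. Using
\eqref{eq:special}, we obtain
\begin{equation}\label{eq:R}
R\ge\frac{KmN}8-\frac{\Delta N}2-\frac{\Delta mN}2
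\ge KmN\Bigl(\frac18-\eps N\Bigr).
\end{equation}
For $\eps=0$, $K=1$ and $n=2N$, this is the stated bound
$\frac n{16}\log\frac n2$. (That bound is trivial for $n=2$.)

In general, let $\rho=\min\{n/2,1/(16\eps)\}$. If $\rho\ge2$, take
$m=\lfloor\log\rho\rfloor$ and $K=\lfloor n/(2N)\rfloor\ge n/(4N)$, and append
asks at price $0$ to bring the number of submissions to $n$. Then \eqref{eq:R}
gives $R\ge nm/64$, and $m=\Omega(\log\min\{n,1/\eps\})$.

If $\rho<2$, then $\min\{n,1/\eps\}<32$ and a bound of $\Omega(n)$ suffices.
Submit $\lfloor n/2\rfloor$ asks and $\lceil n/2\rceil$ bids, all at price $0$.
The final matching alone has at least $\lfloor n/2\rfloor/2$ transactions.
\end{proof}

\section{Maintaining a fair matching}\label{sec:upper}

This section proves Theorem~\ref{thm:upper}. The algorithm keeps a perfect
matching $M$ of $S=S_W$, where $W=V-\lfloor\eps V\rfloor$. Such a matching is
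fair and has the required volume. We write $h$ for $h_S$.

\subsection{Useful lemmas and subroutines}

A \emph{segment} is a closed interval $[u,v]$ with $u<v$ whose ends are orders
or $\pm\infty$. We identify a transaction $(a,b)$ with the segment $[a,b]$, so
that each cut $g$ lies in exactly $h(g)$ transactions of $M$.

\begin{definition}[defect]
For a segment $I$, let $\mu(I)$ be the minimum of $h$ over the cuts in $I$, and
let $c(I)$ be the number of transactions of $M$ that contain $I$. The
\textbf{defect} of $I$ is $\delta(I)=\mu(I)-c(I)\ge0$.
\end{definition}

A transaction that contains a given cut in $I$ but not all of $I$ has an end in
the interior of $I$. Hence
\begin{equation}\label{eq:small}
\delta(I)\le\#\{\text{orders of $S$ in the interior of }I\}.
\end{equation}

Suppose that two distinct transactions $e,e'\in M$ intersect. To \emph{uncross}
them is to replace them by $e\cup e'$ and $e\cap e'$. Both of these segments run
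from an ask to a bid, and they use the same four orders. So we again have a
perfect matching of $S$. For every segment $I$,
\[
\mathbf 1[I\subseteq e]+\mathbf 1[I\subseteq e']\le
\mathbf 1[I\subseteq e\cup e']+\mathbf 1[I\subseteq e\cap e'].
\]
Thus \emph{uncrossing never increases a defect}.

The subroutine $\Fuse$ takes a list of $k$ distinct transactions, in which each
one after the first meets the union of those before it. It goes through the
list, uncrossing the union built so far with the next transaction. It creates
$O(k)$ transactions and increases no defect. Afterwards, the union of the list
is a transaction of $M$.

The subroutine $\Repair(I)$ takes a segment $I$ that is divided into consecutive
segments $I_1,\dots,I_k$, called its \emph{children}. For each $i$, it looks for
a transaction that contains $I_i$ but not $I$. If all $k$ searches succeed, it
applies $\Fuse$ to the transactions found, omitting repetitions. Otherwise it
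does nothing.

\begin{lemma}\label{lem:repair}
$\Repair(I)$ increases no defect. If every child of $I$ has defect at most $D$
and $\delta(I)>D$, then it decreases $\delta(I)$ by at least one.
\end{lemma}

\begin{proof}
The first statement is inherited from $\Fuse$. Under the hypothesis of the
second,
\[
c(I_i)\ge\mu(I_i)-D\ge\mu(I)-D>c(I)
\]
for each $i$, so every search succeeds. None of the transactions found contains
$I$, but their union does. Hence $c(I)$ increases.
\end{proof}

The next subroutine carries out a change of $S$.

\begin{lemma}\label{lem:move}
Let $S'\ne S$, $x<y$ and $\sigma$ be as in Lemma~\ref{lem:step}, and put
$J=[x,y]$. If $\sigma=-1$, suppose that we are given a transaction
$e=[a,b]\in M$ containing $J$. There is a subroutine $\Move$ that changes $O(1)$
transactions and turns $M$ into a perfect matching of $S'$. The defect of every
segment increases by at most one, and it can increase only if $x$ or $y$ lies in
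the interior of the segment.
\end{lemma}

\begin{proof}
Treat $M$ as a multiset of segments. If $\sigma=+1$, add $J$. If $\sigma=-1$,
replace $e$ by $[a,x]$ and $[y,b]$, omitting either one if it is a single point.
Each cut $g$ is now covered $h_{S'}(g)$ times. Next, while one segment ends at a
point where another begins, replace the two by their union. This gluing can
happen only at $x$ and at $y$, and at most once at each.

At every point, the number of segments that begin there minus the number that
end there is the jump of $h_{S'}$. This jump is $+1$ at asks of $S'$, $-1$ at
bids of $S'$, and $0$ elsewhere. After gluing, no point is both a beginning and
an end. So the segments form a perfect matching of $S'$.

Now fix a segment $I$. Gluing does not decrease $c(I)$. There are three cases.
\begin{itemize}
\item If $I\subseteq J$, then $\mu(I)$ changes by exactly $\sigma$, and the new
value of $c(I)$ is at least the old value plus $\sigma$.
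\item If $I$ and $J$ have disjoint interiors, then $\mu(I)$ is unchanged. Also
$c(I)$ does not decrease, because if $\sigma=-1$ and $e$ contained $I$, then one
of the two pieces of $e$ contains $I$.
\item Otherwise $x$ or $y$ is in the interior of $I$. For $\sigma=+1$, $\mu(I)$
rises by at most one and $c(I)$ does not fall. For $\sigma=-1$, $\mu(I)$ does
not rise and $c(I)$ falls by at most one.\qedhere
\end{itemize}
\end{proof}

It remains to produce the transaction $e$ cheaply when $\sigma=-1$. For this we
keep a hierarchy of segments with small defect.

\subsection{Ladders}

Let $T_\ell=4^\ell$.

\begin{definition}[ladder]
A \textbf{ladder} has an integer \textbf{tolerance} $D\ge0$ and a finite set $P$
of at least two points, each an order or $\pm\infty$. The smallest point is
$-\infty$, and the largest is called the \textbf{frontier} $f$. Every order of
$S$ to the left of $f$ must belong to $P$. Other orders, including cancelled
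ones, may also belong to $P$. The ladder is \textbf{complete} if $f=+\infty$.
The \textbf{size} of a segment $I=[u,v]$ with ends in $P$ is
$|I|=|P\cap(u,v]|$.

The ladder has levels $P=P_0\supseteq P_1\supseteq\cdots$, all containing
$-\infty$ and $f$. An \textbf{$\ell$-block} is a segment between consecutive
points of $P_\ell$. For $\ell\ge1$, each $\ell$-block of size at least $T_\ell$
has a \textbf{pivot}. This is a point of $P_{\ell-1}$ in its interior, and it
divides the block into two \textbf{halves}. Smaller blocks have no pivot. The
children of an $\ell$-block, or of one of its halves, are the $(\ell-1)$-blocks
inside it.

The ladder is \textbf{valid} if the following conditions hold.
\begin{itemize}
\item[(L1)] Every $\ell$-block has size less than $\frac54T_\ell$. Every
$\ell$-block other than $[-\infty,f]$, and every half of an $\ell$-block, has
size at least $\frac{11}{32}T_\ell$.
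\item[(L2)] Every block has defect at most $D$.
\item[(L3)] Each half of an $\ell$-block $I$ has defect at most
$D+5T_\ell-4|I|$.
\end{itemize}
\end{definition}

Condition (L3) becomes stricter as a block grows. When the size reaches
$\frac54T_\ell$, the halves have defect at most $D$ and are ready to become
blocks.

We record two facts. First, by \eqref{eq:small}, every segment $I$ with ends in
$P$ satisfies
\begin{equation}\label{eq:size}
\delta(I)\le|I|-1.
\end{equation}
Second, if level $\ell-1$ satisfies (L1), then an $\ell$-block of size at most
$\frac54T_\ell$ has at most $\lfloor160/11\rfloor=14$ children.

A ladder starts with two points, and points are never removed from $P$. Let $L$
be the least $\ell$ with $T_\ell\ge|P|$. The rules below split an $\ell$-block
only when its size exceeds $T_\ell$. So every level $\ell\ge L$ consists of the
single block $[-\infty,f]$, which has no pivot, and we store only the levels up
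to $L$.

Three kinds of \emph{event} affect a ladder. Each has a set $X\subseteq P$ of at
most two points.
\begin{description}
\item[$\Ins(x)$,] for an order $x\notin P$ with $x<f$. Add $x$ to $P_0$, and let
$X=\{x\}$.
\item[$\Adv$,] for an incomplete ladder. Let $f'$ be the first order of $S$ to
the right of $f$, or $+\infty$ if there is none. Add $f'$ to $P_0$, and replace
$f$ by $f'$ in every $P_\ell$ with $\ell\ge1$. This extends the last block of
each such level, and its right half if it has one. Let $X=\{f'\}$.
\item[$\Move$,] as in Lemma~\ref{lem:move}, provided that those of $x,y$ which
lie to the left of $f$ already belong to $P$. Let $X=\{x,y\}\cap P$.
\end{description}
All three preserve the requirement that $P$ contain the orders of $S$ to the
left of the frontier. Each event is followed by a call of $\Restore(X)$.

\begin{algorithm}[H]
\caption{Restoring a ladder after an event}
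\begin{algorithmic}
\Function{$\Restore$}{$X$}
\For{$\ell=1,\dots,L$}
  \For{each $\ell$-block $I$ that contains a point of $X$}
    \If{$\frac54T_\ell>D$}
      \State Apply $\Repair$ once to $I$, and five times to each half of $I$ if it has a pivot
    \EndIf
    \If{$|I|=T_\ell$ and $I$ has no pivot}
      \State Choose as pivot a point of $P_{\ell-1}$ that divides the size of $I$ most evenly
    \EndIf
    \If{$|I|=\frac54T_\ell$}
      \State Split $I$ by adding its pivot to $P_\ell$
    \EndIf
  \EndFor
\EndFor
\EndFunction
\end{algorithmic}
\end{algorithm}

Put $\Lambda=\log\bigl(2+|P|/(D+1)\bigr)$. Since $T_L<4|P|$, only $O(\Lambda)$
levels $\ell\le L$ satisfy $\frac54T_\ell>D$.

\begin{lemma}\label{lem:restore}
If a ladder is valid before an event, then it is valid after the following call
of $\Restore$. That call invokes $\Repair$ $O(\Lambda)$ times, each time on a
segment with at most $14$ children.
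\end{lemma}

\begin{proof}
Level $0$ always satisfies the conditions, since its blocks have size one and,
by \eqref{eq:size}, defect zero.

Consider the effect of the event on a block of a higher level. If the block
contains no point of $X$, its size is unchanged, and neither its defect nor
those of its halves increase. If it contains a point of $X$, then its size, its
defect and the defects of its halves each increase by at most one. For $\Ins$
this is clear, since no defect changes. For $\Move$ it is Lemma~\ref{lem:move}.
For $\Adv$, a segment $[u,f]$ becomes $[u,f']$, which does not increase $\mu$. A
transaction that contains $[u,f]$ but not $[u,f']$ must end at $f$, so $c$ falls
by at most one.

We now use induction on $\ell$. Suppose that the levels below $\ell$ satisfy the
conditions. They continue to do so, because $\Repair$ increases no defect. Let
$I$ be an $\ell$-block containing a point of $X$, and write $T=T_\ell$. Since
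$\frac54T$ is an integer, we have $|I|\le\frac54T$. So $I$ has at most $14$
children, and the bound in (L3) is at least $D$.

\emph{Repairs.} If $\frac54T\le D$, then (L2) and (L3) hold for $I$ by
\eqref{eq:size}. Otherwise we apply Lemma~\ref{lem:repair}. The defect of $I$ is
at most $D+1$, so one repair restores (L2). The event raised the defect of a
half by at most one and lowered its bound in (L3) by at most four. As that bound
is at least $D$, five repairs restore (L3).

\emph{A new pivot.} Here $|I|=T$, and the children of $I$ have size less than
$\frac5{16}T$. So some point of $P_{\ell-1}$ divides $I$ into parts whose sizes
differ from $T/2$ by at most $\frac5{32}T$. Both halves therefore have size at
least $\frac{11}{32}T$. By \eqref{eq:size}, their defects are less than
$T=5T-4|I|$, which gives (L3).

\emph{A split.} Here $|I|=\frac54T$, so (L3) says that both halves have defect
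at most $D$. Each has size at least $\frac{11}{32}T$, and hence at most
$\frac{29}{32}T<T$. The two new blocks satisfy (L1) and (L2) and need no pivots.

This completes the induction up to level $L$. Every higher level consists of the
same single block as level $L$, so it satisfies the conditions too. Finally, at
most four blocks on each level contain a point of $X$, and repairs take place on
$O(\Lambda)$ levels.
\end{proof}

The next lemma explains the purpose of a ladder.

\begin{lemma}\label{lem:cover}
Suppose that $S=S_W$ for a book with maximum volume $V\ge W$, and that we have a
valid complete ladder with $D<\max\{1,V-W\}$. Let $J=[x,y]$ have its ends in
$P$, and suppose that $h\ge1$ at all cuts in $J$. Then $J$ is covered by
$O(\Lambda)$ transactions of $M$.
\end{lemma}

\begin{proof}
Let $b^*$ be the leftmost bid of $S$ and $a^*$ its rightmost ask. If $x<b^*$,
take a transaction containing a cut immediately to the right of $x$. It begins
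at or before $x$ and ends at a bid, so it contains $[x,b^*]$. Symmetrically, if
$y>a^*$, one transaction contains $[a^*,y]$.

It remains to cover $J'=[\max\{x,b^*\},\min\{y,a^*\}]$, in the case where its
left end is smaller than its right end. Its ends are in $P$. By
Lemma~\ref{lem:height}(b), every cut in $J'$ has height at least
$\max\{1,V-W\}>D$. Hence any segment $I\subseteq J'$ with $\delta(I)\le D$ has
$c(I)\ge1$. So it suffices to divide $J'$ into $O(\Lambda)$ segments of defect
at most $D$.

Let $\ell_0$ be the largest $\ell\le L$ with $\frac54T_\ell\le D$, or $0$ if
there is none. Take the maximal blocks of levels $\ell_0,\dots,L$ that are
contained in $J'$. The parent of such a block contains an end of $J'$, so there
are $O(1)$ of them on each level and $O(\Lambda)$ in all. They have defect at
most $D$ by (L2). If $\ell_0=0$, they cover $J'$. Otherwise at most two segments
remain, each inside an $\ell_0$-block. These have defect at most $D$ by (L1) and
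\eqref{eq:size}.
\end{proof}

A smallest cover of $J$ is found by the usual greedy rule. Start at $z=x$. Among
the transactions that begin at or before $z$, take the one that ends furthest to
the right, and move $z$ to its end. Stop when $z\ge y$. The resulting list is a
legal input for $\Fuse$.

\subsection{The algorithm}

Since a ladder only grows and its tolerance is fixed, we replace it from time to
time. The instructions are divided into \emph{phases}. A phase that starts with
maximum volume $V_0$ lasts for $\tau=\max\{1,\lfloor V_0/4\rfloor\}$
instructions.

During a phase we keep two ladders over the same matching $M$. The
\emph{current} ladder is complete. In the first phase it has
$P=\{-\infty,+\infty\}$ and $D=0$. The \emph{next} ladder is created at the
start of the phase, with
\[
D=\lfloor\eps V_0/4\rfloor\qquad\text{and}\qquad P=\{-\infty,f\},
\]
where $f$ is the leftmost order of $S$, or $+\infty$ if $S$ is empty. This
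ladder is valid by \eqref{eq:size}. At the end of the phase it replaces the
current ladder.

\begin{algorithm}[H]
\caption{Processing one instruction}
\begin{algorithmic}
\State Update the book, and determine the new maximum volume and the new set $S'$
\If{$S'\ne S$}
  \State Let $x<y$ and $\sigma$ be as in Lemma~\ref{lem:step}
  \For{each of the two ladders, and each $z\in\{x,y\}$ with $z<f$ and $z\notin P$}
    \State $\Ins(z)$, then $\Restore$
  \EndFor
  \If{$\sigma=-1$}
    \State Cover $[x,y]$ greedily and apply $\Fuse$, obtaining a transaction $e\supseteq[x,y]$
  \EndIf
  \State Apply $\Move$, set $S\leftarrow S'$, and call $\Restore$ on both ladders
\EndIf
\For{$i=1,\dots,17$}
  \If{the next ladder is incomplete}
    \State Apply $\Adv$ to it, then $\Restore$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{claim}\label{claim:phase}
A ladder is complete by the end of the phase in which it is created. Throughout
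its life it satisfies $D<\max\{1,\lfloor\eps V\rfloor\}$ and
$\Lambda=O(\lambda)$.
\end{claim}

\begin{proof}
The claim is immediate for the initial current ladder, which lives for one
instruction. Consider a ladder created at the start of a phase with parameters
$V_0$ and $\tau$. At most $2V_0+2\tau$ distinct orders belong to $S$ during this
phase, and $V_0\le4\tau+3\le7\tau$. Each $\Adv$ moves the frontier to the right,
either to one of these orders or to $+\infty$. So at most $16\tau+1\le17\tau$
advances make the ladder complete.

The ladder lives for two phases, and each instruction changes $V$ by at most
one. If $V_0\ge8$, then in each of the two phases $V$ changes by at most a
quarter of its value at the start of that phase. Thus
\[
\tfrac9{16}V_0\le V\le\tfrac{25}{16}V_0
\]
throughout the life of the ladder. If $V_0<8$, the ladder lives for at most
three instructions. In both cases $V+1=\Theta(V_0+1)$.

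If $D=0$, the inequality for $D$ is trivial. If $D\ge1$, then
$V_0\ge4/\eps\ge8$, and so
$\lfloor\eps V\rfloor\ge\lfloor\eps V_0/2\rfloor\ge2D>D$.

Every order in $P$ belongs to $S$ at some time during the life of the ladder.
Hence $|P|=O(V_0+1)$. As $D+1\ge\max\{1,\eps V_0/4\}$, we get
$|P|/(D+1)=O(\min\{V+2,1/\eps\})$, and therefore $\Lambda=O(\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We show by induction that, after each instruction, $M$ is a perfect matching of
$S=S_W$ and both ladders are valid. Apart from $\Move$, every change to $M$ is
an uncrossing and increases no defect. So work on one ladder does not affect the
validity of the other. Nor does it affect the upper bounds on defects that the
proof of Lemma~\ref{lem:restore} uses when the other ladder is waiting to be
restored.

Suppose that $S'\ne S$. After the insertions, both ladders are valid by
Lemma~\ref{lem:restore}, and the current ladder contains $x$ and $y$. If
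$\sigma=-1$, then $h_S=h_{S'}+1\ge1$ on $[x,y]$ by Lemma~\ref{lem:height}(a). By
Claim~\ref{claim:phase}, Lemma~\ref{lem:cover} applies with the book as it was
before the instruction. So the greedy cover has $O(\lambda)$ transactions, and
fusing them gives the transaction $e$ that $\Move$ requires. By
Lemma~\ref{lem:move}, $M$ becomes a perfect matching of $S'$. By
Lemma~\ref{lem:restore}, the ladders are valid after they have been restored,
and the next ladder remains valid through its advances. By
Claim~\ref{claim:phase}, it is complete when it becomes current. This proves
correctness.

\medskip\noindent\textbf{Recourse.}
An instruction fuses at most one greedy cover, of $O(\lambda)$ transactions. It
also makes at most one call of $\Move$ and $O(1)$ calls of $\Restore$. Each call
of $\Restore$ makes $O(\lambda)$ repairs, and each repair creates $O(1)$
transactions. The recourse is therefore $O(\lambda)$.

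\medskip\noindent\textbf{Running time.}
We use balanced search trees with worst-case guarantees. Write $\log n$ for
$\log(n+2)$.

The book is stored in the order $<$. Give each ask weight $+1$ and each bid
weight $-1$. Each node records the numbers of asks and bids in its subtree, and
the minimum prefix sum of the weights in its subtree. Now $\alpha(g)+\beta(g)$
equals $|B|$ plus the sum of the weights to the left of $g$. Moreover,
$V=\min_g(\alpha(g)+\beta(g))$: the demand-supply inequality gives one
direction, and the argument of Lemma~\ref{lem:height} gives a matching whose
volume is this minimum. So $V$ can be read at the root. The orders $x$ and $y$
are found in $O(\log n)$ time, because each is either the order named in the
instruction or has rank within one of $W$ on its own side.

The transactions are stored in two further trees, with pointers between
partners. The first is ordered by ask and records the rightmost bid in each
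subtree. The second is ordered by bid and records the leftmost ask in each
subtree. Changing a transaction, making a greedy step and finding the next order
of $S$ each take $O(\log n)$ time. So does a search in $\Repair$. Indeed, for
$I=[u,v]$ and a child $[u',v']$, the search asks for a transaction $[a,b]$ with
\[
u<a\le u'\text{ and }b\ge v',\qquad\text{or}\qquad a\le u'\text{ and }v'\le b<v.
\]
This takes one range query in each of the two trees.

Finally, the stored blocks of a ladder form a tree of bounded degree and depth
$O(\log n)$, in which each node records its size and its pivot. For one event,
locating the affected blocks, updating their sizes, choosing pivots and
splitting take $O(\log n)$ time in all. An instruction therefore takes
$O(\lambda\log n)$ time.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For unit orders, keeping a call auction matched costs at most one new
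transaction per instruction at a uniform price, $\Theta(\log n)$ with dynamic
pricing, and $\Theta(\log\min\{n,1/\eps\})$ if a fraction $\eps\le1/2$ of the
volume may be lost. We leave three questions open.
\begin{itemize}
\item For $\eps=0$, our algorithm has optimal recourse but takes $O(\log^2n)$
time per instruction. The lower bound of~\cite{GS24} gives only $\Omega(\log n)$
amortized time in the comparison model. Can the time be reduced to $O(\log n)$?
\item For general quantities, Remark~\ref{rem:qty} counts rematched units. One
could instead count each changed transaction once, whatever its quantity.
Without cancellations or fairness, does polylogarithmic amortized recourse
suffice in that measure?
\item The hard instance is highly structured. Is constant expected amortized
recourse possible when the prices are drawn independently from a fixed
distribution?
\end{itemize}

\begin{thebibliography}{99}\small

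\bibitem{AV03} L.~Arge and J.~S. Vitter. Optimal external memory interval
management. \emph{SIAM Journal on Computing}, 32(6), 2003.

\bibitem{BHR19} A.~Bernstein, J.~Holm, and E.~Rotenberg. Online bipartite
matching with amortized $O(\log^2n)$ replacements. \emph{Journal of the ACM},
66(5), 2019.

\bibitem{BGHK07} G.~S. Brodal, L.~Georgiadis, K.~A. Hansen, and I.~Katriel.
Dynamic matchings in convex bipartite graphs. In \emph{MFCS}, 2007.

\bibitem{Gab67} H.~Gabai. On the discrepancy of certain sequences mod 1.
\emph{Illinois Journal of Mathematics}, 11, 1967.

\bibitem{GS24} M.~Garg and S.~Sarswat. The exchange problem. arXiv:2403.03046,
2024.

\bibitem{GKOP24} M.~Gnewuch, P.~Kritzer, A.~B. Owen, and Z.~Pan. Computable
error bounds for quasi-Monte Carlo using points with non-negative local
discrepancy. arXiv:2309.04209, 2024.

\bibitem{GKKV95} E.~F. Grove, M.-Y. Kao, P.~Krishnan, and J.~S. Vitter. Online
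perfect matching and mobile computing. In \emph{WADS}, 1995.

\bibitem{GKS19} V.~Gupta, R.~Krishnaswamy, and S.~Sandeep. PERMUTATION strikes
back: The power of recourse in online metric matching. arXiv:1911.12778, 2019.

\bibitem{HZ69} J.~H. Halton and S.~K. Zaremba. The extreme and $L^2$
discrepancies of some plane sets. \emph{Monatshefte f\"ur Mathematik}, 73, 1969.

\bibitem{Har60} T.~E. Harris. A lower bound for the critical probability in a
certain percolation process. \emph{Proceedings of the Cambridge Philosophical
Society}, 56, 1960.

\bibitem{MN20} N.~Megow and L.~N\"olke. Online minimum cost matching with
recourse on the line. In \emph{APPROX}, 2020.

\bibitem{NSS21} R.~Natarajan, S.~Sarswat, and A.~K. Singh. Verified double sided
auctions for financial markets. In \emph{ITP}, 2021. arXiv:2104.08437.

\bibitem{NP13} J.~Niu and S.~Parsons. Maximizing matching in double-sided
auctions. In \emph{AAMAS}, 2013. arXiv:1304.3135.

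\bibitem{Ove83} M.~H. Overmars. \emph{The Design of Dynamic Data Structures}.
Lecture Notes in Computer Science 156, Springer, 1983.

\bibitem{PD06} M.~P\u{a}tra\c{s}cu and E.~D. Demaine. Logarithmic lower bounds
in the cell-probe model. \emph{SIAM Journal on Computing}, 35(4), 2006.

\bibitem{SS18} N.~Solomon and S.~Solomon. Reoptimization via gradual
transformations. arXiv:1803.05825, 2018.

\bibitem{Wil89} R.~Wilber. Lower bounds for accessing binary search trees with
rotations. \emph{SIAM Journal on Computing}, 18(1), 1989.

\bibitem{WL85} D.~E. Willard and G.~S. Lueker. Adding range restriction
capability to dynamic data structures. \emph{Journal of the ACM}, 32(3), 1985.

\bibitem{WWW98} P.~R. Wurman, W.~E. Walsh, and M.~P. Wellman. Flexible double
auctions for electronic commerce: Theory and implementation. \emph{Decision
Support Systems}, 24(1), 1998.

\bibitem{Line1} A constant-competitive algorithm for online metric matching on
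the line with $o(\log n)$ amortized recourse. Preprint, arXiv:2612.15455.

\bibitem{Line2} Near optimal online bipartite matching on the line with
amortized logarithmic recourse. Preprint, arXiv:2612.44985.

\end{thebibliography}
\end{document}
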